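\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[square]{natbib}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Eff}{\mathrm{Eff}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{example}{\par\medskip\noindent\textbf{Example.}}{\qed\par\medskip}

\title{A Direct Proof of the Guarantees for Sound Abstractions\\ for Generalized Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized plan for a collection of instances can be obtained by
solving one abstract problem, provided that the abstraction is sound.
Bonet, Fuentetaja, E-Mart\'{\i}n and Borrajo synthesize sufficient
conditions for the soundness of first-order abstractions of STRIPS
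domains. They start from a \emph{base} of formulas that bound, from
below and from above, the value of each atom after an action. Their main
theorem, that the synthesized guarantee is valid for every base, is
reached by extending the bounds to all formulas and then to five kinds
of feature change. In this work we prove the same theorem without either
intermediate result. The lower bounds occur only positively in the
guarantee and the upper bounds only negatively, so all of them can be
overwritten at once with the exact values. The formula that remains
states the required effects. The same substitution shows that the
companion necessary conditions hold when the extensions of the
unaffected features are preserved. An example shows that monotonicity of
the features cannot replace this last proviso.
\end{abstract}

\section{Introduction}

In generalized planning one asks for a single plan that works on many
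instances \citep{srivastava08,hu11}. When the instances come from a
relational domain, \citet{bg18} obtain such a plan by solving an
abstraction over boolean and numerical features. The method depends on
soundness: an applicable abstract action must be matched by a concrete
action that changes the features in the same way. Abstractions can be
learned from sampled transitions \citep{bfg19}, but soundness is then
assured only on the sample.

\citet{bfeb19} show how to compile a domain and an abstraction into
first-order formulas, called a guarantee, that certify such matches.
Their main theorem says that the certificates are correct. It comes at
the end of a chain of three results. Bounds on the next value of each
atom are lifted to all formulas (Theorem~5), the lifted bounds yield one
implication for each of five kinds of change (Lemma~7), and the
implications are assembled (Theorem~9).\footnote{Numbers refer to the
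extended version, which states these three results without writing out
their proofs. Our comparison is with the argument that they outline.}
Later, \citet{ckl22,ckl23} verified soundness with an SMT solver, using
different sufficient conditions that are formulated in the situation
calculus. We know of no other proof of the original theorem.

We show that the chain can be replaced by one substitution. Instead of
working out what the approximate formulas say about the next state, we
remove the approximations before reading the guarantee. Counting
negations shows that this is safe. The underlying fact is classical: a
true formula stays true when positive occurrences are weakened and
negative ones are strengthened. It is the easy direction of the theorem
of \citet{lyndon59}, and the principle of replacement by polarity used
by \citet{mw86}. We include its short proof, so the argument rests on
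definitions alone.

We contribute 1)~a proof, with no auxiliary lemma, of the main theorem
for every STRIPS domain, base and first-order abstraction, and 2)~as a
by-product, a correction to the hypothesis under which the companion
necessary conditions hold.

Sections 2 and 3 recall abstractions and guarantees. Section 4 gives the
synthesis and the new proof, and Section 5 treats necessary conditions.
We close by comparing the two proofs.

\section{Background}

The definitions in Sections 2--4, and the running example, are due to
\citet{bfeb19}, who build on \citet{bg18}.

\subsection{Instances and Formulas}

A STRIPS domain $\D$ lists constants, predicates, and action schemas
$a(\bar z)$ with preconditions $\Pre(a(\bar z))$. An instance adds a
finite set of objects, an initial state and a goal, and $\Q(\D)$ is the
class of all instances. Applying a ground action $a(\bar o)$ in a state
$s$ that satisfies its precondition gives the state $res(a(\bar o),s)$.

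The \emph{relation symbols} of $\D$ are its predicates, together with
$p^+$ and $p^*$ for each binary predicate $p$. A state is viewed as a
first-order structure in which $p^+$ and $p^*$ denote the transitive and
the reflexive-transitive closure of $p$. All the states of an instance
have the same objects and agree on the constants. Formulas are built from
atoms $r(\bar t)$, equalities, $\top$ and $\bot$ by means of
$\neg,\land,\lor,\exists,\forall$. The implication
$\varphi\Rightarrow\psi$ abbreviates $\neg\varphi\lor\psi$.

\subsection{First-Order Abstractions}

A \emph{concept} $C$ is given by a formula $\Psi_C(\bar x)$, and its
extension in $s$ is $C^s=\{\bar u: s\vDash\Psi_C(\bar u)\}$. A feature
$f_C$ is either \emph{boolean}, and true when $C^s\neq\emptyset$, or
\emph{numerical}, with value $|C^s|$. The literals are $f$ and $\neg f$
for boolean $f$, and $n>0$ and $n=0$ for numerical $n$. Each literal is
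expressed by $\exists\bar x\,\Psi_C$ or by $\forall\bar x\,\neg\Psi_C$.

A \emph{first-order abstraction} $\bar Q=(F,A_F,I_F,G_F)$ consists of
such features $F$, abstract actions $A_F$, and sets of literals $I_F$
and $G_F$ for the initial and goal states. An abstract action $\bar a$
has a conjunction of literals $\Pre(\bar a)$ as its precondition. Its
set of effects $\Eff(\bar a)$ has at most one entry per feature: $f$ or
$\neg f$ for boolean $f$, and $n{\uparrow}$ or $n{\downarrow}$ for
numerical $n$.

We say that $\bar a$ \emph{represents} $a(\bar o)$ in $s$, written
$\bar a\sim_s a(\bar o)$, if $s$ satisfies both preconditions and, in
the passage from $s$ to $s'=res(a(\bar o),s)$,
\begin{enumerate}[a)]
\item a boolean feature changes only if the literal for its new value is
  in $\Eff(\bar a)$,
\item the boolean literals in $\Eff(\bar a)$ are true in $s'$, and
\item a numerical feature $n$ grows iff $n{\uparrow}\in\Eff(\bar a)$,
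  and shrinks iff $n{\downarrow}\in\Eff(\bar a)$.
\end{enumerate}
The abstraction \emph{complies} with an instance $P$ if the initial
state satisfies $I_F$ and all states satisfying $G_F$ are goal states.
It is \emph{sound} for $P$ if, in addition, each $\bar a$ represents
some ground action in each reachable state that satisfies $\Pre(\bar a)$.

\begin{example}
To clear a block $\mathsf{A}$ in Blocksworld, one feature is enough: the
number $n$ of blocks above $\mathsf{A}$, given by
$\Psi_C(x)=\exists y(on(x,y)\land on^*(y,\mathsf{A}))$. The only abstract
action has precondition $n>0$ and effect $n{\downarrow}$. A candidate
for matching it is $\mathrm{Newtower}(z_1,z_2)$, which takes $z_1$ off
$z_2$ and puts it on the table.
\end{example}

\section{Conditions for Generalization}

A guarantee tests, in the current state alone, whether a ground action
matches an abstract one.

\begin{definition}[Guarantee]
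A guarantee for $\bar Q$ assigns to each $\bar a\in A_F$ a formula
$\Phi_{\bar a}=\exists\bar z\bigvee_{a\in\D}\Psi^a_{\bar a}(\bar z)$.
It is \emph{valid} for $\D$ if
\[
  s\vDash\Pre(\bar a)\land\Psi^a_{\bar a}(\bar o)
  \quad\text{implies}\quad \bar a\sim_s a(\bar o)
\]
for all $\bar a$ and $a$, all states $s$ of instances in $\Q(\D)$,
reachable or not, and all tuples of objects $\bar o$.
\end{definition}

Given a valid guarantee, $\bar Q$ is sound for any instance with which
it complies and whose reachable states satisfy all the implications
$\Pre(\bar a)\Rightarrow\Phi_{\bar a}$. Indeed, a witness for
$\Phi_{\bar a}$ names the required ground action.

\section{Synthesis}

The construction starts from a sufficient and a necessary condition for
each atom to hold after each action.

\begin{definition}[Base]
A base $\T$ for $\D$ provides formulas $\T_S(a,r)(\bar z,\bar x)$ and
$\T_N(a,r)(\bar z,\bar x)$ for each schema $a(\bar z)$ and relation
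symbol $r$. Whenever $a(\bar o)$ is applicable in a state $s$ of an
instance in $\Q(\D)$, with result $s'$, they must satisfy, for all
$\bar u$,
\begin{equation}\label{eq:base}
  s\vDash\T_S(a,r)(\bar o,\bar u)
  \ \Longrightarrow\ s'\vDash r(\bar u)
  \ \Longrightarrow\ s\vDash\T_N(a,r)(\bar o,\bar u).
\end{equation}
\end{definition}

A base is allowed to cover just one of $p^+$ and $p^*$. The other is
then eliminated from the concepts beforehand, without altering their
extensions, by $p^+(x,y)\equiv\exists w(p(x,w)\land p^*(w,y))$ or
$p^*(x,y)\equiv(x=y\lor p^+(x,y))$.

For a schema $a(\bar z)$, each formula $\varphi$ has two
\emph{translations} $S^a_\varphi$ and $N^a_\varphi$. With
$X\in\{S,N\}$, $\circ\in\{\land,\lor\}$ and $Q\in\{\exists,\forall\}$,
they are
\begin{equation}\label{eq:translation}
\begin{gathered}
  X^a_{r(\bar t)}=\T_X(a,r)(\bar z,\bar t),\qquad
  X^a_{\varphi\circ\psi}=X^a_\varphi\circ X^a_\psi,\qquad
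  X^a_{Qy\varphi}=Qy\,X^a_\varphi,\\
  S^a_{\neg\varphi}=\neg N^a_\varphi,\qquad
  N^a_{\neg\varphi}=\neg S^a_\varphi .
\end{gathered}
\end{equation}
Equalities, $\top$ and $\bot$ are left as they are, and variables are
renamed to avoid capture.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Change $\kappa$ & Effect & Formula $S^\kappa_C(\bar z)$
  & Reading if $S$ and $N$ define $C^{s'}$\\
\midrule
$inc$ & $n{\uparrow}$
  & $\forall\bar x(\neg\Psi\lor S)\land\exists\bar x(\neg\Psi\land S)$
  & $C^s\subsetneq C^{s'}$\\
$dec$ & $n{\downarrow}$
  & $\forall\bar x(\neg N\lor\Psi)\land\exists\bar x(\Psi\land\neg N)$
  & $C^s\supsetneq C^{s'}$\\
$eq$ & none
  & $\forall\bar x(\neg\Psi\lor S)\land\forall\bar x(\neg N\lor\Psi)$
  & $C^s=C^{s'}$\\
$true$ & $f$ & $\exists\bar x\,S$ & $C^{s'}\neq\emptyset$\\
$false$ & $\neg f$ & $\forall\bar x\,\neg N$ & $C^{s'}=\emptyset$\\
\bottomrule
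\end{tabular}
\caption{The conditions of \citet{bfeb19} for arbitrary, possibly
non-monotone, features, with implications written as disjunctions. Here
$\Psi$, $S$ and $N$ stand for $\Psi_C$, $S^a_{\Psi_C}$ and
$N^a_{\Psi_C}$.}
\label{table:change}
\end{table}

The effect of $\bar a$ on a feature selects one row of
Table~\ref{table:change}. We write $\Delta^\kappa_{\bar a}$ for the
features in row $\kappa$, and $\Pre(\bar a)_C$ for the part of
$\Pre(\bar a)$ that concerns $f_C$.

\begin{definition}[Synthesis]
The guarantee $\G(\T,\bar Q)$ is the one given by the formulas
\[
  \Psi^a_{\bar a}(\bar z)\ =\ \Pre(a(\bar z))\ \land\
  \bigwedge_{\kappa}\ \bigwedge_{f_C\in\Delta^\kappa_{\bar a}}
  \bigl(\Pre(\bar a)_C\land S^\kappa_C(\bar z)\bigr).
\]
\end{definition}

\begin{theorem}[Main; Theorem 9 of \citealp{bfeb19}]\label{thm:main}
For every domain $\D$, base $\T$ for $\D$, and first-order abstraction
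$\bar Q$ for $\D$, the guarantee $\G(\T,\bar Q)$ is valid for $\D$.
\end{theorem}

\begin{proof}
Suppose that $s\vDash\Pre(\bar a)\land\Psi^a_{\bar a}(\bar o)$, and fix
$\bar z=\bar o$. Both preconditions hold, so $s'=res(a(\bar o),s)$ is
defined and \eqref{eq:base} applies. For each relation symbol $r$, add
to $s$ a new symbol $r'$ that denotes the relation $r$ of $s'$. Regard
each occurrence of a formula $\T_X(a,r)(\bar z,\bar t)$ inserted by
\eqref{eq:translation} as a leaf of the syntax tree of
$\Psi^a_{\bar a}$, and call it an $X$-leaf. Overwrite every such leaf
with $r'(\bar t)$.

\emph{The formula stays true.} Call a node even or odd according to the
number of negations above it. In Table~\ref{table:change} every $S$ is
even and every $N$ is odd, and \eqref{eq:translation} exchanges the two
letters exactly when it crosses a negation. So $S$-leaves are even and
$N$-leaves are odd. With truth values ordered by $\bot<\top$, every
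leaf, whether overwritten or untouched, therefore has the following
property by \eqref{eq:base}:
\begin{quote}
under any assignment to the remaining variables, the value of the node
does not fall if the node is even, and does not rise if it is odd.
\end{quote}
The property passes from children to parent, because
$\land,\lor,\forall,\exists$ take minima and maxima, while $\neg$
reverses both the order and the parity. The root is even and was true,
so it is still true.

\emph{The new formula states the effects.} The translations alter only
atoms, so $S^a_{\Psi_C}$ and $N^a_{\Psi_C}$ have both become $\Psi_C$
with its relation symbols primed. This formula defines $C^{s'}$. Hence
each feature satisfies the last column of its row in
Table~\ref{table:change}. A boolean feature thus takes the value listed
in $\Eff(\bar a)$, and keeps its value if none is listed, which gives
a) and b). As extensions are finite, a numerical feature grows, shrinks
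or stays the same according as $\Eff(\bar a)$ lists $n{\uparrow}$,
$n{\downarrow}$ or neither, which gives c).
\end{proof}

\begin{example}
$\mathrm{Newtower}(z_1,z_2)$ deletes $on(z_1,z_2)$ and adds no $on$-atom,
so it creates no path. A base may therefore use the two boxed formulas in
\[
  N\ =\ \exists y\Bigl(\,
  \boxed{on(x,y)\land\neg(x=z_1\land y=z_2)}\ \land\
  \boxed{on^*(y,\mathsf{A})}\,\Bigr)
\]
as its necessary conditions for $on$ and $on^*$. In
$S^{dec}_C=\forall x(\neg N\lor\Psi)\land\exists x(\Psi\land\neg N)$
each box lies under one negation; negations inside a box play no role.
Overwriting turns $N$ into
$\exists y(on'(x,y)\land(on^*)'(y,\mathsf{A}))$. The condition now says
that the blocks above $\mathsf{A}$ after the action are a proper subset
of those above it before.
\end{example}

\section{Necessary Conditions}

\citet{bfeb19} also define formulas meant to be necessary for a match.
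Let $N^\kappa_C$ result from $S^\kappa_C$ by exchanging $S$ and $N$ in
Table~\ref{table:change} and, in the rows $inc$ and $dec$, dropping the
universal conjunct. Their formulas are
\[
  \Gamma^a_{\bar a}(\bar z)\ =\ \Pre(a(\bar z))\ \land\
  \bigwedge_\kappa\ \bigwedge_{f_C\in\Delta^\kappa_{\bar a}}
  N^\kappa_C(\bar z).
\]
The same substitution applies to them.

\begin{theorem}[Necessary Conditions]\label{thm:necessary}
Consider a base and a first-order abstraction for $\D$. Suppose that
$\bar a\sim_s a(\bar o)$, and that $C^s=C^{s'}$ for all
$f_C\in\Delta^{eq}_{\bar a}$, where $s'=res(a(\bar o),s)$. Then
$s\vDash\Gamma^a_{\bar a}(\bar o)$.
\end{theorem}

\begin{proof}
Overwrite the leaves as before. The five rows now read
$C^{s'}\not\subseteq C^s$, $C^s\not\subseteq C^{s'}$, $C^s=C^{s'}$,
$C^{s'}\neq\emptyset$ and $C^{s'}=\emptyset$. The first two hold by c),
the third by assumption, and the last two by b). The precondition holds
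as well, so the new formula is true. This time $N$-leaves are even and
$S$-leaves are odd, so the previous argument, with the order reversed,
shows that the value of the root did not rise. It was therefore true
already.
\end{proof}

Theorem 12 of \citet{bfeb19} assumes instead that the abstraction is
sound and \emph{monotone}: along transitions from reachable states,
$C^s$ and $C^{s'}$ are comparable under inclusion for every feature. It
concludes that
$\Pre(\bar a)\Rightarrow\exists\bar z\bigvee_a\Gamma^a_{\bar a}(\bar z)$
holds in the reachable states. If all features in $\Delta^{eq}_{\bar a}$
are numerical, this follows from Theorem~\ref{thm:necessary}, since
comparable finite sets of the same size are equal. With an unaffected
boolean feature it can fail.

\begin{example}
Take unary predicates $p$ and $q$, and one schema $a(z)$ that requires
$q(z)$, deletes $q(z)$ and adds $p(z)$. Use the exact base
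$\T_X(a,p)=(p(x)\lor x=z)$ and $\T_X(a,q)=(q(x)\land x\neq z)$. Let $f$
be the boolean feature for $p(x)$, and $n$ the numerical feature for
$q(x)$. Let $I_F=\{f,n>0\}$ and $G_F=\{n=0\}$, and let the only abstract
action $\bar a$ have precondition $f\land n>0$ and effect
$n{\downarrow}$.

Consider the instance with objects $1,2$, initial state $\{p(1),q(2)\}$
and empty goal. Its only reachable transition is $a(2)$, which leads to
$\{p(1),p(2)\}$, keeps $f$ true and lowers $n$ to $0$. The abstraction
is thus sound and monotone. However, $\Gamma^a_{\bar a}(z)$ has the
conjuncts $q(z)$ and $\forall x((p(x)\lor x=z)\Rightarrow p(x))$. It
implies $q(z)\land p(z)$, which no object satisfies in the initial state.
\end{example}

\section{Discussion}

The original route to Theorem~\ref{thm:main} is elementary, but it
carries two approximations through every stage. It first establishes a
pair of implications for each formula. It then argues separately, for
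each kind of change, that the right member of the pair gives the right
inclusion or witness. In the proof above, the approximations are removed
in one step that is the same for all features. That step needs a single
fact about Table~\ref{table:change}: $N$ is negated and $S$ is not. The
rows are interpreted only afterwards, when they have become the
definitions of proper inclusion, equality, non-emptiness and emptiness.

One induction remains, namely the sentence about minima, maxima and
negation. It is a relative of the induction behind the lifting theorem.
Some such step is to be expected, since Theorem~\ref{thm:main} implies
the lifting theorem for sentences and applicable actions: take a single
boolean feature, with effect $f$ or $\neg f$.

The ingredients are not new. Primed symbols for the next state are
standard in verification. For an exact base, the translation
\eqref{eq:translation} is regression \citep{reiter01}. For an inexact
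one, the pair of translations amounts to evaluation in Kleene's
three-valued logic, whose soundness also underlies the embedding theorem
of \citet{srw02}. What we add is the observation that polarity can be
applied to the whole guarantee at once. This also gives a simple rule
for designing further conditions: any new first-order row in which $S$
is even and $N$ is odd implies its exact reading, by the same argument.

\end{document}
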